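\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cvar}{\operatorname{CVaR}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Risk-Averse Empirical Minimization Attains\\ the Rate $O(1/n)$ with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For strongly convex and Lipschitz losses, empirical risk minimization has a dimension-free excess risk of order $\log(1/\delta)/n$ with probability $1-\delta$ (Klochkov, Zhivotovskiy, NeurIPS 2021, up to a factor $\log n$), (Nguyen-Cung, Nguyen, 2026). When the expected loss is replaced by the conditional value-at-risk (CVaR), the known distribution-free guarantees stop at $1/\sqrt n$. The empirical objective then has a bias of this order, and its usual reformulation as an expected loss is neither stable nor strongly convex. We show that the fast rate holds nevertheless. The minimizer of the empirical CVaR at level $\alpha$ has excess risk $O(\log(1/\delta)/(\alpha n))$ in any dimension, with no smoothness, density or margin assumption. This bound is minimax optimal in all parameters. It follows from a general result for mixtures of optimized certainty equivalents, which is optimal up to a factor $\log n$ for \emph{every} spectral risk measure. We also show that coherence of the risk measure is not enough: for the mean-semideviation no estimator improves on $1/\sqrt n$.
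\end{abstract}

\section{Introduction}
Risk-averse learning evaluates a decision rule by the upper tail of its loss. The standard criterion is the \emph{conditional value-at-risk} at level $\alpha\in(0,1]$, which is the average of the worst $\alpha$-fraction of the outcomes. Following Rockafellar and Uryasev \cite{RU}, it can be written as
\begin{equation}\label{eq:cvar}
\cvar_\alpha(Z)=\inf_{t\in\R}\Big\{t+\frac1\alpha\E(Z-t)_+\Big\}.
\end{equation}
Its main generalizations are the spectral risk measures of Acerbi \cite{Acerbi} and the optimized certainty equivalents of Ben-Tal and Teboulle \cite{BT}. In machine learning the same criteria appear as the average top-$k$ loss \cite{Fan} and as distributionally robust objectives \cite{LCDS}.

The setting is as follows. We observe independent copies $X_1,\dots,X_n$ of a random element $X$ of a set $\X$, whose distribution $P$ is unknown. Decisions belong to a closed convex subset $\W$ of a separable Hilbert space $\mathcal H$, and $\ell:\X\times\W\to[0,\infty)$ is a loss function. Let $\rho$ be a risk measure that depends only on the distribution of its argument. For a distribution $Q$ on $\X$, let $R_Q(w)$ be the value of $\rho(\ell(X,w))$ when $X$ has distribution $Q$. With $P_n$ denoting the empirical measure, the risk and the empirical risk are
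\[
R(w)=R_P(w),\qquad R_n(w)=R_{P_n}(w).
\]
We assume that $R$ is finite. Unless stated otherwise, $\ell(x,\cdot)$ is $L$-Lipschitz and $\lambda$-strongly convex on $\W$ for every $x$, where the latter means that $\ell(x,\cdot)-\frac\lambda2\|\cdot\|^2$ is convex. For the risk measures considered below, $R$ and $R_n$ then have unique minimizers $w^*$ and $w_n$. The rule $w_n$ is the empirical risk minimizer (ERM), and $R(w_n)-R(w^*)$ is its \emph{excess risk}.

The risk-neutral case $\rho=\E$ is now understood. Shalev-Shwartz, Shamir, Srebro, and Sridharan \cite{SSSS} showed that uniform convergence fails in this setting, while stability \cite{BE} gives the expected excess risk $O(L^2/(\lambda n))$. High probability stability bounds \cite{FV,BKZ} contain a sampling error of order $1/\sqrt n$. The idea of Klochkov and Zhivotovskiy \cite{KZ} is to isolate this error as an average of independent variables, to pair it with the risk minimizer, and to absorb it using the curvature of the risk. Stability then has to control only a remainder of order $1/n$. Their result, with a factor $\log n$ later removed by Nguyen-Cung and Nguyen \cite{NN1,NN2}, states that with probability at least $1-\delta$,
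\begin{equation}\label{eq:neutral}
R(w_n)-R(w^*)\lesssim\frac{L^2}{\lambda n}\log\Big(\frac e\delta\Big).
\end{equation}

Much less is known for CVaR. For convex Lipschitz losses, Soma and Yoshida \cite{SY} proved the rate $1/(\alpha\sqrt n)$ in expectation, and Levy, Carmon, Duchi, and Sidford \cite{LCDS} improved it to $1/\sqrt{\alpha n}$ up to logarithmic factors. There are two reasons to doubt that strong convexity of the loss helps. First, $R_n(w)$ is a biased estimate of $R(w)$, and the bias can be of order $1/\sqrt{\alpha n}$ for a single fixed $w$ \cite{LCDS}. Second, as emphasized by Kalogerias \cite{Kal}, strong convexity is lost when one uses \eqref{eq:cvar} to minimize jointly over $w$ and $t$. The faster rates that we know of require additional regularity of the distribution of the loss or of this joint objective. This leaves the risk-averse form of the question raised in \cite{SSSS}:

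\emph{Do strong convexity and the Lipschitz property alone imply a dimension-free excess risk of order $1/n$ for CVaR, with high probability?}

We prove that they do, for ERM itself and with the optimal dependence on $\alpha$ and $\delta$. To the best of our knowledge, no dimension-free rate faster than $1/\sqrt n$ was known under these assumptions, even in expectation.

\subsection{Main results}
Some restriction on $\rho$ is necessary (see Section \ref{sec:semidev}). We work with mixtures of the optimized certainty equivalents of \cite{BT}.

\begin{assumption}[Mixture of certainty equivalents]\label{ass:oce}
There is a probability space $(\mathcal A,\mu)$ such that
\[
\rho(Z)=\int\rho_a(Z)\,\mu(da),\qquad \rho_a(Z)=\inf_{t\in\R}\{t+\E\phi_a(Z-t)\},
\]
where each $\phi_a:\R\to\R$ is convex, non-decreasing and $\kappa_a$-Lipschitz, with $\phi_a(0)=0$ and $\phi_a(u)\ge u$ for all $u$.
\end{assumption}

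The constants $\kappa_a\in[1,\infty)$ need not be bounded or integrable. The assumption places no condition on $P$, and it holds for all spectral risk measures (see Section \ref{sec:examples}). The complexity of $\rho$ enters through the quantity
\begin{equation}\label{eq:eps}
\eps_n(\delta)=\int\min\Bigg\{1,\sqrt{\frac{\kappa_a\log(e/\delta)}{n}}\Bigg\}\,\mu(da).
\end{equation}
Our first result says that the excess risk is governed by the square of this quantity.

\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ with the following property. Let $\rho$ satisfy Assumption \ref{ass:oce}, and let the loss be $\lambda$-strongly convex and $L$-Lipschitz. Then for any $\delta\in(0,1)$, with probability at least $1-\delta$, ERM satisfies
\[
R(w_n)-R(w^*)\le c\,\frac{L^2}{\lambda}\,\eps_n(\delta)^2 .
\]
\end{theorem}

For $\rho=\cvar_\alpha$ the mixture has one component, with $\phi(u)=u_+/\alpha$. Hence, with probability at least $1-\delta$,
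\begin{equation}\label{eq:cvarbound}
R(w_n)-R(w^*)\lesssim\frac{L^2}{\lambda\alpha n}\log\Big(\frac e\delta\Big).
\end{equation}
The bound does not involve the dimension or the range of the loss, and the loss may have atoms or gaps at its quantile. The case $\alpha=1$ is the known bound \eqref{eq:neutral}, of which we obtain a different proof.

Our second result shows that no estimator does essentially better. Recall that the \emph{spectral risk measure} with spectrum $\sigma$, a non-increasing probability density on $(0,1]$, is
\[
\rho(Z)=\int_0^1\sigma(u)F_Z^{-1}(1-u)\,du,
\]
where $F_Z^{-1}$ is the quantile function of $Z$. Define
\[
\omega_n(\delta)=\sup\Big\{\int_0^1\sigma v\;:\;0\le v\le1,\ \int_0^1v^2\le\frac{\log(e/\delta)}n\Big\}.
\]

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $\rho$ be a spectral risk measure, and fix $n\ge1$, $L,\lambda>0$ and $\delta\in(0,1/8]$. There are an interval $\W$ and a $\lambda$-strongly convex, $L$-Lipschitz loss such that for any estimator $\widehat w$ and some distribution $P$, with probability greater than $\delta$,
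\[
R(\widehat w)-R(w^*)\ge c\,\frac{L^2}\lambda\,\omega_n(\delta)^2 .
\]
\end{theorem}

We check in Section \ref{sec:examples} that $\omega_n(\delta)\ge\eps_n(\delta)$ for CVaR. Its minimax excess risk is therefore
\[
\frac{L^2}{\lambda}\min\Big\{1,\frac{\log(1/\delta)}{\alpha n}\Big\}
\]
up to absolute constants. For an arbitrary spectrum the two theorems differ by at most a factor of order $\log(en)$. We do not close this last gap in general.

\paragraph{Additional notation.} We write $f\lesssim g$ if $f\le cg$ for an absolute constant $c$, and $z_+=\max\{z,0\}$. For a measure $Q$ and a real or vector valued function $f$ on $\X$, the integral $\int f\,dQ$ is denoted by $Qf$, and the argument $x$ is usually omitted. If $f$ depends on the sample, the sample is held fixed in this integral. All functions are assumed to be measurable, jointly in $a$ where this index appears. Throughout, $p=\log(e/\delta)\ge1$.

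\section{Risk-averse stochastic convex optimization}
It is natural to try to deduce \eqref{eq:cvarbound} from the risk-neutral theory. By \eqref{eq:cvar}, minimizing the empirical CVaR is ordinary ERM over the pairs $(w,t)$ with the loss $t+(\ell(x,w)-t)_+/\alpha$. The general theorem of \cite{KZ} gives a fast rate for a uniformly stable ERM under the Bernstein condition, which bounds the second moment of the excess loss by a multiple of the excess risk.

Both hypotheses fail here, and so does the conclusion. Fix $\alpha\in(0,1)$, let $\ell(x,w)=x+w^2$ on $[-1,1]$, and let $X$ be a Bernoulli variable with mean $\alpha+n^{-1/2}$. The optimal threshold is $t=1$. The threshold $t=0$ has excess risk $n^{-1/2}/\alpha$, while its excess loss has a second moment of constant order. The empirical minimizer chooses $t=0$ with probability bounded away from zero, and changing one observation can move its threshold by a constant. So the rate of the joint problem is indeed $1/\sqrt n$, and a proof of \eqref{eq:cvarbound} cannot rely on estimating the quantile.

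A bound on $\|w_n-w^*\|$ is not sufficient either. This distance can be of order $1/\sqrt n$, and $R$ may be non-smooth at $w^*$ even when the loss is smooth. For instance, if $X$ is a random sign, then $\cvar_{1/2}((w-X)^2)=(1+|w|)^2$.

Earlier work takes other routes. Bounds for risk-averse ERM through Rademacher averages, covering numbers or the pseudo-dimension appear in \cite{LPS,Kra2,Mul}. They depend on the size of the class, and by \cite{SSSS} uniform convergence is unavailable in our setting already for $\alpha=1$. Kr\"atschmer \cite{Kra1} studies the asymptotics of the empirical solutions in finite dimension. Holland and Haress \cite{HH} analyze a learning procedure for spectral risks with unbounded losses, and Futami and Fujisawa \cite{FF} give information-theoretic bounds on the generalization gap of CVaR. Closer to our question, Levy et al.\ \cite{LCDS} reduce the bias to $O(1/n)$ when the quantile function of the loss is Lipschitz. Kalogerias \cite{Kal} proves linear convergence of stochastic gradient descent to a noise floor for smooth losses, under further regularity conditions on the joint objective. Theorem \ref{th:main} needs no condition of this kind.

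\subsection{Verifying the assumption on the risk measure}\label{sec:examples}
Every spectrum can be written almost everywhere as $\sigma(u)=\int_{[u,1]}a^{-1}\mu(da)$ for a probability measure $\mu$ on $(0,1]$, and then $\rho=\int\cvar_a\,\mu(da)$ \cite{Kus,Acerbi}. Thus Assumption \ref{ass:oce} holds with $\kappa_a=1/a$. Put $v_0(u)=\min\{1,\sqrt{p/(nu)}\}$. Since $v_0$ is non-increasing,
\begin{equation}\label{eq:spectral}
\eps_n(\delta)=\int v_0(a)\,\mu(da)\le\int\Big(\frac1a\int_0^av_0\Big)\mu(da)=\int_0^1\sigma v_0 .
\end{equation}
In particular, Theorem \ref{th:main} gives, with probability at least $1-\delta$,
\[
R(w_n)-R(w^*)\lesssim\Big(\int_0^1\frac{\sigma(u)}{\sqrt u}\,du\Big)^2\frac{L^2}{\lambda n}\log\Big(\frac e\delta\Big).
\]
The rate is therefore $O(1/n)$ whenever $\int\sigma^q<\infty$ for some $q>2$.

We now compare the upper and the lower bound. We have $\int v_0^2\le(p/n)\log(en)$. Taking $v=v_0/\sqrt{\log(en)}$ and using \eqref{eq:spectral}, we get for every spectrum
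\[
\omega_n(\delta)^2\ge\eps_n(\delta)^2/\log(en).
\]
In the standard examples the logarithm is absent. For $\cvar_\alpha$ the choice $v=v_0(\alpha)\ind_{(0,\alpha]}$ gives $\omega_n(\delta)\ge\eps_n(\delta)$. For any convex combination of the mean and $\cvar_\alpha$, the better of this $v$ and $v\equiv v_0(1)$ gives $\omega_n(\delta)\ge\eps_n(\delta)/2$. Finally, let $\sigma(u)=\beta u^{\beta-1}$ with $0<\beta<1/2$, and let $p\le n$. The right-hand side of \eqref{eq:spectral} is at most $(p/n)^\beta/(1-2\beta)$, while $v=\ind_{(0,p/n]}$ gives $\omega_n(\delta)\ge(p/n)^\beta$. The minimax rate for this spectrum is thus $(p/n)^{2\beta}$, and ERM attains it.

Assumption \ref{ass:oce} also covers penalized distributionally robust objectives. Suppose that the loss takes values in $[0,M]$, and consider the $\chi^2$-penalized risk of \cite{LCDS} with parameter $\nu>0$,
\[
\rho(Z)=\sup\Big\{\E\,\theta Z-\frac\nu2\E(\theta-1)^2\;:\;\theta\ge0,\ \E\theta=1\Big\}.
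\]
The optimal density has the form $(1+(Z-t)/\nu)_+$ with $t\in[0,M]$, so it is at most $\kappa=1+M/\nu$. By duality, $\rho$ coincides on such losses with the certainty equivalent generated by $\phi(u)=\max_{0\le\theta\le\kappa}\{\theta u-\nu(\theta-1)^2/2\}$. Hence \eqref{eq:cvarbound} holds with $1+M/\nu$ in place of $1/\alpha$.

\subsection{Approximate minimizers and regularization}
Theorem \ref{th:main} extends to inexact optimization and, through regularization, to losses that are only convex.

\begin{proposition}\label{prop:approx}
Let $\rho$ satisfy Assumption \ref{ass:oce}, and let the loss be $L$-Lipschitz.
\begin{enumerate}
\item If the loss is $\lambda$-strongly convex, then with probability at least $1-\delta$, for all $w\in\W$,
\[
R(w)-R(w^*)\lesssim\frac{L^2}\lambda\eps_n(\delta)^2+L\sqrt{\frac{R_n(w)-R_n(w_n)}{\lambda}} .
\]
\item Suppose that the loss is convex and that $\W$ has diameter at most $\Delta$. Fix $w_0\in\W$, and let $\widehat w$ minimize $R_n(w)+\frac\lambda2\|w-w_0\|^2$ over $\W$, where $\lambda=L\eps_n(\delta)/\Delta$. Then with probability at least $1-\delta$,
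\[
R(\widehat w)-\inf\nolimits_{w\in\W}R(w)\lesssim L\Delta\,\eps_n(\delta).
\]
\end{enumerate}
\end{proposition}

By the first part, \eqref{eq:cvarbound} holds for any method that minimizes the empirical CVaR to accuracy $L^2/(\lambda\alpha^2n^2)$. For CVaR the second part recovers the rate $1/\sqrt{\alpha n}$ of \cite{LCDS}, now with high probability and without logarithmic factors in $n$. This comparison concerns the sample size only, since the methods of \cite{LCDS} also control the number of gradient evaluations.

\subsection{A coherent risk measure without a fast rate}\label{sec:semidev}
One might expect Theorem \ref{th:main} to hold for every coherent risk measure whose dual densities are bounded. This is false. The mean-semideviation $\rho(Z)=\E Z+\E(Z-\E Z)_+$ is a supremum of expectations under densities bounded by $2$, exactly as $\cvar_{1/2}$ is.

\begin{proposition}\label{prop:semidev}
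Let $\rho$ be the mean-semideviation. There is a quadratic loss on $\W=[-1/2,1/2]$ that is $\frac18$-strongly convex and $1$-Lipschitz and has the following property. For any $n$ and any estimator $\widehat w$ there is a distribution $P$ such that, with probability at least $1/4$,
\[
R(\widehat w)-R(w^*)\ge\frac1{16\sqrt n}.
\]
\end{proposition}

Here the risk has a kink whose location depends on an unknown mean. The same mechanism underlies the lower bounds of Zhang and Lan \cite{ZL} for strongly convex nested problems with a non-smooth outer function. For CVaR, the kinks created by the risk measure occur where two losses are equal, and these places do not move when the probabilities change.

\section{Proofs}
Our plan resembles that of \cite{KZ}. We first split off a sampling term that is absorbed by curvature, and then control what remains by a variance-type stability bound. Both steps need new arguments, because $R_n$ is not an average of independent terms. Moreover, uniform stability is too crude here: ERM has sensitivity of order $1/(\alpha n)$, and the function $u_+/\alpha$ would contribute a second factor $1/\alpha$.

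Each $\rho_a$ is convex and monotone, and satisfies $\rho_a(Z+t)=\rho_a(Z)+t$ and $\E Z\le\rho_a(Z)\le\operatorname{ess\,sup}Z$. In particular,
\begin{equation}\label{eq:suplip}
|\rho_a(Z)-\rho_a(Z')|\le\operatorname{ess\,sup}|Z-Z'|.
\end{equation}
It follows that $R_Q$ is $L$-Lipschitz and $\lambda$-strongly convex. We denote its minimizer over $\W$ by $w_Q$. We write $\rho_{a,Q}(f)$ for the value of $\rho_a(f(X))$ when $X$ has distribution $Q$, and $R_{a,Q}(w)=\rho_{a,Q}(\ell(\cdot,w))$.

Let $Q$ have finite support. A \emph{certificate} for $Q$ consists of numbers $t_a$, real functions $\theta_a$ and an $\mathcal H$-valued function $g$ on the support of $Q$ with the following properties. Writing $u_a(x)=\ell(x,w_Q)-t_a$, we require for $\mu$-almost all $a$, all $x$ in the support and all $w\in\W$ that
\begin{itemize}
\item $\theta_a(x)\in\partial\phi_a(u_a(x))$, so that $0\le\theta_a\le\kappa_a$, and $Q\theta_a=1$;
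\item $g(x)$ is a subgradient of $\ell(x,\cdot)$ at $w_Q$, and $\|g(x)\|\le L$;
\item $U(w):=\int\langle Q(\theta_ag),w-w_Q\rangle\,\mu(da)\ge0$.
\end{itemize}
We ignore the null set of exceptional indices from now on. Given a certificate, define
\begin{align*}
d_w(x)&=\ell(x,w)-\ell(x,w_Q), & \psi_a(x,z)&=\phi_a(u_a(x)+z)-\phi_a(u_a(x))-\theta_a(x)z,\\
h_w(x)&=d_w(x)-\langle g(x),w-w_Q\rangle, & y_a(x)&=\frac{\theta_a(x)}{\sqrt2}\Big(\frac{g(x)}L,\,1\Big)\in\mathcal H\times\R .
\end{align*}
Then $h_w\ge0$ and $\|y_a\|\le\theta_a$, so that $Q\|y_a\|\le1$ and $Q\|y_a\|^2\le\kappa_a$. The function $\psi_a(x,\cdot)$ is non-negative, convex and $\kappa_a$-Lipschitz, and it vanishes at zero. For a distribution $Q'$ on the support of $Q$, set
\[
D_a(w;Q')=Q'(\theta_ah_w)+\inf_{\tau\in\R}Q'\psi_a(d_w-\tau)\ \ge0 .
\]
The following lemma plays the role of \cite[Lemma 3.1]{KZ}. The sampling error enters it only through averages of the fixed vectors $y_a$.

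\begin{lemma}\label{lem:decomp}
Every finitely supported $Q$ has a certificate. Let $Q'$ be a distribution on the support of $Q$, let $A\subseteq\mathcal A$ be measurable, and put
\[
\Gamma=\mu(A^c)+\int_A\|(Q'-Q)y_a\|\,\mu(da).
\]
Then for all $w\in\W$,
\begin{equation}\label{eq:population}
R_Q(w)-R_Q(w_Q)\le U(w)+\int_AD_a(w;Q)\,\mu(da)+2L\|w-w_Q\|\mu(A^c).
\end{equation}
Moreover,
\begin{equation}\label{eq:empirical}
\|w_{Q'}-w_Q\|\le\frac{4L\Gamma}\lambda,\qquad U(w_{Q'})+\int_AD_a(w_{Q'};Q')\,\mu(da)\le\frac{2L^2\Gamma^2}\lambda .
\end{equation}
\end{lemma}

In the risk-neutral case $D_a$ is an averaged Bregman divergence of the loss. Its non-negativity was used in the analysis of ERM by Carmon, Livni, and Yehudayoff \cite{CLY}. The main point of the lemma is that the thresholds, which may move far, cost no more than $L\|w-w_Q\|$ times a sampling error. A related insensitivity to the threshold is behind the gradient variance bound of \cite[Proposition 2]{LCDS}.

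With $Q=P$ and $Q'=P_n$, the lemma leaves us to compare $D_a(w_n;P)$ with $D_a(w_n;P_n)$, and a constant factor can be lost in this comparison. We use the following notion of stability. Let $w_j:\X^j\to\W$, $j\le n$, be symmetric maps, let $\gamma>0$, and let $1\le k\le n/2$ be an integer. We call this algorithm \emph{$(\gamma,k)$-deletion stable} if for all $x_1,\dots,x_n$, with probability at least $3/4$ over a uniformly random permutation $\pi$,
\begin{equation}\label{eq:deletion}
\|w_{n-m}(x_{\pi(1)},\dots,x_{\pi(n-m)})-w_n(x_1,\dots,x_n)\|\le\gamma m\quad\text{for all }k\le m\le n/2 .
\end{equation}

\begin{lemma}\label{lem:stab}
For each integer $1\le k\le n/2$, ERM is $(\gamma,k)$-deletion stable with
\[
\gamma=\frac{32L}{\lambda n}\int\min\Big\{2,\sqrt{\frac{\kappa_a}k}\Big\}\,\mu(da).
\]
\end{lemma}

In particular, one can take $\gamma=64L/(\lambda n)$ for every level $\alpha$. The square root gain from deleting a random group of observations is known for risk-neutral ERM from work on user-level privacy \cite{Ghazi}. The next lemma is our counterpart of the variance-type bound \cite[Theorem 1.2]{KZ}.

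\begin{lemma}\label{lem:variance}
Consider a $(\gamma,k)$-deletion stable algorithm. For each $x$, let $z(x,\cdot):\W\to\R$ be $G$-Lipschitz, and let $\varphi(x,\cdot):\R\to\R$ be non-decreasing, $\kappa$-Lipschitz and zero on $(-\infty,0]$. Put $b=G\gamma$ and $z_n=z(\cdot,w_n)$. Then for any $u>0$, the probability that
\begin{equation}\label{eq:bad}
\sup\nolimits_xz_n(x)\le bn\qquad\text{and}\qquad P\varphi(z_n-2bk)>24P_n\varphi(z_n)+\kappa b(3+6u)
\end{equation}
is at most $2e^{-u}$.
\end{lemma}

The shift $2bk$ stays inside $\varphi$. This will let us remove it by \eqref{eq:suplip}, without paying the factor $\kappa$. The proof draws on the deletion argument for stable compression schemes \cite{BHMZ}, and on the combination of a martingale with a random ordering of the sample in \cite{ACSZ}.

We need two more facts. The first is Bernstein's inequality in Hilbert spaces \cite[Theorem 3.4]{Pin}. If $Y_1,\dots,Y_n$ are independent centered vectors with $\|Y_i\|\le M$ and $\sum_i\E\|Y_i\|^2\le V$, then for all $u>0$,
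\begin{equation}\label{eq:bernstein}
\Pr\Big(\Big\|\sum\nolimits_iY_i\Big\|>\sqrt{2Vu}+Mu\Big)\le2e^{-u}.
\end{equation}
The second replaces a union bound over $a$. Let $\xi_a\ge0$ be arbitrarily dependent random variables with $\Pr(\xi_a>u)\le6e^{-u}$ for all $u>0$, and let $\nu$ be a measure of total mass at most one. Then $\E e^{\xi_a/2}\le7$, and Jensen's inequality gives $\E\exp(\frac12\int\xi_a\,\nu(da))\le7$. Therefore,
\begin{equation}\label{eq:average}
\Pr\Big(\int\xi_a\,\nu(da)>6p\Big)\le7e^{-3p}\le\delta/2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:decomp}}
We first construct a certificate. Identify functions on the support of $Q$ with vectors of a finite-dimensional space, and let $f^*=\ell(\cdot,w_Q)$. The function $F=\int\rho_{a,Q}\,\mu(da)$ is finite, convex and monotone on this space. So $f^*$ minimizes $F$ over the convex set
\[
\{f:\ f\ge\ell(\cdot,w)\text{ for some }w\in\W\}.
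\]
By the first order optimality condition, there is $q\in\partial F(f^*)$ such that $w_Q$ minimizes $\sum_xq(x)\ell(x,\cdot)$ over $\W$. Each $\rho_{a,Q}$ is finite and convex with $|\rho_{a,Q}(f)|\le\max|f|$, so subdifferentiation and integration can be interchanged \cite{RW}. That is, $q=\int q_a\,\mu(da)$ for a measurable choice of $q_a\in\partial\rho_{a,Q}(f^*)$.

Since $1\in\partial\phi_a(0)$, the infimum defining $\rho_{a,Q}(f^*)$ is attained in $[\min f^*,\max f^*]$. Let $t_a$ be the smallest minimizer in this interval. Then $(q_a,0)$ is a subgradient of $(f,t)\mapsto t+Q\phi_a(f-t)$ at $(f^*,t_a)$. This means that $q_a(x)=Q(\{x\})\theta_a(x)$, where $\theta_a(x)\in\partial\phi_a(u_a(x))$ and $Q\theta_a=1$.

Extend each $\ell(x,\cdot)$ to the convex $L$-Lipschitz function $w\mapsto\inf_{w'\in\W}\{\ell(x,w')+L\|w-w'\|\}$ on $\mathcal H$. The sum rule gives subgradients $g(x)$ of norm at most $L$ with $\langle\sum_xq(x)g(x),w-w_Q\rangle\ge0$ on $\W$. The left-hand side equals $U(w)$, so we have a certificate.

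Now fix $a$, and put $\eta=1-Q'\theta_a=(Q-Q')\theta_a$. Substituting $t=t_a+\tau$ in the definition of $\rho_a$, we obtain for every function $f$,
\begin{equation}\label{eq:identity}
\rho_{a,Q'}(f^*+f)=t_a+Q'\phi_a(u_a)+Q'(\theta_af)+\inf_\tau\{Q'\psi_a(f-\tau)+\eta\tau\}.
\end{equation}
For $Q'=Q$ we have $\eta=0$, and the infimum vanishes at $f=0$. Hence
\begin{equation}\label{eq:deficit}
\inf_\tau Q\psi_a(f-\tau)=\rho_{a,Q}(f^*+f)-\rho_{a,Q}(f^*)-Q(\theta_af).
\end{equation}
Fix $w\in\W$, let $r=\|w-w_Q\|$, and set
\[
T_a(Q')=R_{a,Q'}(w)-R_{a,Q'}(w_Q)-\langle Q(\theta_ag),w-w_Q\rangle .
\]
By \eqref{eq:suplip} and $\|Q(\theta_ag)\|\le L$, we always have $|T_a(Q')|\le2Lr$. By \eqref{eq:deficit} with $f=d_w$, we have $T_a(Q)=D_a(w;Q)$. Integrating this identity over $A$ and the bound $2Lr$ over $A^c$ proves \eqref{eq:population}.

For a general $Q'$, write any $\tau\in\R$ as $\tau_1+\tau_2$, where $\tau_1$ is the point of $[-Lr,Lr]$ nearest to $\tau$. Since $|d_w|\le Lr$, the numbers $d_w(x)-\tau_1$ and $-\tau_2$ never have opposite signs. A convex function that vanishes at zero is superadditive on each half-line. Thus $\psi_a(d_w-\tau)\ge\psi_a(d_w-\tau_1)+\psi_a(-\tau_2)$ pointwise, and
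\[
Q'\psi_a(d_w-\tau)+\eta\tau\ge Q'\psi_a(d_w-\tau_1)-Lr|\eta|+\big(Q'\psi_a(-\tau_2)+\eta\tau_2\big).
\]
The last bracket is at least the infimum in \eqref{eq:identity} for $f=0$. Subtracting \eqref{eq:identity} for $f=0$ from \eqref{eq:identity} for $f=d_w$, we get
\[
R_{a,Q'}(w)-R_{a,Q'}(w_Q)\ge Q'(\theta_ad_w)+\inf_\tau Q'\psi_a(d_w-\tau)-Lr|\eta| .
\]
Since $d_w=h_w+\langle g,w-w_Q\rangle$, this yields
\[
T_a(Q')\ge D_a(w;Q')-r\|(Q'-Q)(\theta_ag)\|-Lr|\eta|\ge D_a(w;Q')-2Lr\|(Q'-Q)y_a\| .
\]
We integrate this over $A$ and use $T_a(Q')\ge-2Lr$ on $A^c$. The result is
\[
R_{Q'}(w)-R_{Q'}(w_Q)\ge U(w)+\int_AD_a(w;Q')\,\mu(da)-2L\Gamma r .
\]
At $w=w_{Q'}$ the left-hand side is at most $-\lambda r^2/2$ by strong convexity. Therefore,
\[
0\le U(w_{Q'})+\int_AD_a(w_{Q'};Q')\,\mu(da)\le2L\Gamma r-\frac\lambda2r^2\le\frac{2L^2\Gamma^2}\lambda,
\]
which gives both inequalities in \eqref{eq:empirical}. \qed

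\subsection{Proof of Lemma \ref{lem:stab}}
Fix $x_1,\dots,x_n$, let $Q$ be their empirical measure, and fix a certificate for $Q$. Let $Q_m$ be the empirical measure of the last $m$ points in the random order, and let $Q'_m$ be that of the first $n-m$ points. Then $Q'_m-Q=\frac m{n-m}(Q-Q_m)$. By \eqref{eq:empirical} with $A=\mathcal A$, for $m\le n/2$,
\[
\|w_{Q'_m}-w_Q\|\le\frac{8Lm}{\lambda n}V_m,\qquad\text{where}\quad V_m=\int\|(Q_m-Q)y_a\|\,\mu(da).
\]
We have $\E[Q_m\mid Q_{m+1},\dots,Q_n]=Q_{m+1}$, and $V_m$ is a convex function of $Q_m$. Hence $V_n,V_{n-1},\dots,V_k$ is a non-negative submartingale. By Doob's inequality, $\max_{m\ge k}V_m\le4\E V_k$ with probability at least $3/4$.

It remains to bound $\E V_k$. The triangle inequality gives $\E\|(Q_k-Q)y_a\|\le2Q\|y_a\|\le2$. The variance formula for sampling without replacement gives $\E\|(Q_k-Q)y_a\|^2\le Q\|y_a\|^2/k\le\kappa_a/k$. Thus $\E V_k\le\int\min\{2,\sqrt{\kappa_a/k}\}\,\mu(da)$. \qed

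\subsection{Proof of Lemma \ref{lem:variance}}
Let $J=\lfloor n/2\rfloor-k$. For $j=1,\dots,J$, write $m=k+j$ and $w_{n-m}=w_{n-m}(X_1,\dots,X_{n-m})$, and define
\[
E_j=\big\{x:\ \varphi\big(x,z(x,w_{n-m})-bm\big)>\kappa bj\big\},\qquad I_j=\ind\{X_{n-m+1}\in E_j\}.
\]
Given $X_1,\dots,X_{n-m}$, the variable $I_j$ is Bernoulli with mean $P(E_j)$. The conditional expectation of $e^{-I_j}$ is therefore $1-(1-e^{-1})P(E_j)\le e^{-P(E_j)/2}$. Conditioning successively for $j=1,\dots,J$, we get $\E\exp\big(\sum_j(P(E_j)/2-I_j)\big)\le1$. So the event
\[
\Omega=\Big\{\sum\nolimits_jP(E_j)>2\sum\nolimits_jI_j+2u\Big\}
\]
has probability at most $e^{-u}$.

Fix a sample that satisfies \eqref{eq:bad}, and reorder it uniformly at random. We claim that the reordered sample belongs to $\Omega$ with probability at least $1/2$. By exchangeability, this implies that \eqref{eq:bad} has probability at most $2\Pr(\Omega)$, as required.

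The functions $Y=\varphi(z_n-2bk)$ and $Y'=\varphi(z_n)$ do not depend on the order. With probability at least $3/4$ the order satisfies \eqref{eq:deletion}, and then
\[
z_n-2bk-2bj\le z(\cdot,w_{n-m})-bm\le z_n\qquad\text{for all }j .
\]
Since $\varphi$ is non-decreasing and $\kappa$-Lipschitz, this gives
\begin{equation}\label{eq:sandwich}
\{Y>3\kappa bj\}\subseteq E_j\subseteq\{Y'>\kappa bj\}.
\end{equation}
The first condition in \eqref{eq:bad} implies $Y\le\kappa b(n-2k)\le3\kappa b(J+1)$. Hence $\sum_{j=1}^J\ind\{Y>3\kappa bj\}\ge Y/(3\kappa b)-1$ pointwise, and the first inclusion yields
\[
\sum\nolimits_jP(E_j)\ge\frac{PY}{3\kappa b}-1>\frac{8P_nY'}{\kappa b}+2u .
\]
Here we used the second condition in \eqref{eq:bad}.

Next, consider $S=\sum_j\ind\{Y'(X_{n-k-j+1})>\kappa bj\}$ for the reordered sample. The point in each position has distribution $P_n$, so the mean of $S$ over the order is $\sum_jP_n(Y'>\kappa bj)\le P_nY'/(\kappa b)$. By Markov's inequality, $S\le4P_nY'/(\kappa b)$ with probability at least $3/4$. The second inclusion in \eqref{eq:sandwich} gives $\sum_jI_j\le S$. The two events of probability $3/4$ hold together with probability at least $1/2$, and then $\Omega$ occurs. \qed

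\subsection{Proof of Theorem \ref{th:main}}
Assume first that $P$ has finite support, and replace $\X$ by this support. Fix a certificate for $P$, and let $\theta_a,d_w,h_w,\psi_a,y_a,D_a$ and $U$ refer to it. None of these objects depends on the sample. Put
\[
\eps_a=\min\big\{1,\sqrt{\kappa_ap/n}\big\},\qquad\eps=\eps_n(\delta)=\int\eps_a\,\mu(da),\qquad A=\{a:\eps_a\le1/2\}.
\]
Then $\mu(A^c)\le2\eps$. We will apply \eqref{eq:average} twice, with the measure $\nu(da)=\eps^{-1}\eps_a\ind_A(a)\,\mu(da)$.

\paragraph{The sampling term.} Let $a\in A$. We apply \eqref{eq:bernstein} to the vectors $y_a(X_i)-Py_a$, with $M=2\kappa_a$ and $V=n\kappa_a$. With probability at least $1-2e^{-u}$,
\[
\|(P_n-P)y_a\|\le\eps_a\sqrt{2u/p}+2\eps_a^2u/p\le\eps_a(1+2u/p).
\]
So \eqref{eq:average} applies to $\xi_a=\frac p2(\|(P_n-P)y_a\|/\eps_a-1)_+$. It shows that, on an event $\mathcal G$ of probability at least $1-\delta/2$, the quantity $\Gamma$ of Lemma \ref{lem:decomp} with $Q=P$ and $Q'=P_n$ is at most $2\eps+\eps+12\eps=15\eps$. By \eqref{eq:empirical}, on $\mathcal G$,
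\begin{equation}\label{eq:good}
\|w_n-w^*\|\le\frac{60L\eps}\lambda,\qquad U(w_n)+\int_AD_a(w_n;P_n)\,\mu(da)\le\frac{450L^2\eps^2}\lambda .
\end{equation}

\paragraph{The stability term.} Fix $a\in A$, and let $k=\lceil\kappa_a\rceil$. Then $k\le2\kappa_a\le n/2$. Since $2\le1/\eps_a$, we have $\min\{2,\sqrt{\kappa_{a'}/k}\}\le\eps_{a'}/\eps_a$ for every $a'\in\mathcal A$. By Lemma \ref{lem:stab}, ERM is $(\gamma,k)$-deletion stable with $\gamma=32L\eps/(\lambda n\eps_a)$. Set
\[
b_a=2L\gamma=\frac{64L^2\eps}{\lambda n\eps_a},\qquad s=2b_ak\le4\kappa_ab_a .
\]
By \eqref{eq:good} and $\eps_a\le1/2$, we have $2L\|w_n-w^*\|\le b_an$ on $\mathcal G$. We claim that for every $u>0$,
\begin{equation}\label{eq:claim}
\Pr\Big(\mathcal G\cap\big\{D_a(w_n;P)>48D_a(w_n;P_n)+22\kappa_ab_a(1+u)\big\}\Big)\le6e^{-u}.
\end{equation}

The minimizing $\tau$ in $D_a(w_n;P_n)$ is not stable, so we replace it by a deterministic Lipschitz function of $w_n$. Let $\psi^\pm(x,z)=\psi_a(x,\pm z_+)$. Both functions are non-decreasing and $\kappa_a$-Lipschitz in $z$, and they vanish for $z\le0$. Define
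\[
M_+(w,\tau)=P\psi^+(d_w-\tau-s),\qquad M_-(w,\tau)=P\psi^-(\tau-d_w-s).
\]
The difference $M_+-M_-$ is continuous and non-increasing in $\tau$. Hence the equation
\begin{equation}\label{eq:balance}
M_+(w,\tau)-M_-(w,\tau)=\tau/n
\end{equation}
has a unique solution $\tau(w)$, and $\tau(w^*)=0$.

The function $\tau(\cdot)$ is $L$-Lipschitz. Indeed, suppose that $\tau(w')>\tau(w)+L\|w-w'\|$. Then $d_{w'}-\tau(w')\le d_w-\tau(w)$ pointwise. So the left-hand side of \eqref{eq:balance} does not increase from $(w,\tau(w))$ to $(w',\tau(w'))$, while the right-hand side strictly increases, which is a contradiction.

We apply Lemma \ref{lem:variance} to the following three pairs $(\varphi,z)$:
\[
\big(\theta_a(x)z_+,\ h_w(x)\big),\qquad\big(\psi^+,\ d_w(x)-\tau(w)\big),\qquad\big(\psi^-,\ \tau(w)-d_w(x)\big).
\]
In each pair the second function is $2L$-Lipschitz in $w$ and vanishes at $w^*$. On $\mathcal G$ its value at $w_n$ is therefore at most $b_an$. Write $h,d,\tau$ for $h_{w_n},d_{w_n},\tau(w_n)$, write $M_\pm$ for $M_\pm(w_n,\tau)$, and let $K=\kappa_ab_a(3+6u)$. On $\mathcal G$, outside an event of probability $6e^{-u}$,
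\begin{gather}
P\big(\theta_a(h-s)_+\big)\le24P_n(\theta_ah)+K,\label{eq:first}\\
M_+\le24P_n\psi^+(d-\tau)+K,\qquad M_-\le24P_n\psi^-(\tau-d)+K.\label{eq:second}
\end{gather}
Since $P\theta_a=1$, inequality \eqref{eq:first} gives
\begin{equation}\label{eq:parth}
P(\theta_ah)\le24P_n(\theta_ah)+K+s .
\end{equation}

For $\tau'\le\tau$ we have $\psi_a(d-\tau')\ge\psi^+(d-\tau)$, and for $\tau'\ge\tau$ we have $\psi_a(d-\tau')\ge\psi^-(\tau-d)$. So at least one of the two empirical averages in \eqref{eq:second} is at most $\inf_{\tau'}P_n\psi_a(d-\tau')$. By \eqref{eq:balance}, $|M_+-M_-|=|\tau|/n\le b_a$. Therefore,
\[
M_++M_-\le2\min\{M_+,M_-\}+b_a\le48\inf_{\tau'}P_n\psi_a(d-\tau')+2K+b_a .
\]
It remains to remove the shift $s$. Let $f=\operatorname{sign}(d-\tau)(|d-\tau|-s)_+$. Then $P\psi_a(f)=M_++M_-$ and $|f-(d-\tau)|\le s$. By \eqref{eq:deficit} and \eqref{eq:suplip}, the functional $f\mapsto\inf_{\tau'}P\psi_a(f-\tau')$ is $2$-Lipschitz in the supremum norm. Hence
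\begin{equation}\label{eq:partpsi}
\inf_{\tau'}P\psi_a(d-\tau')\le M_++M_-+2s\le48\inf_{\tau'}P_n\psi_a(d-\tau')+2K+b_a+2s .
\end{equation}
Adding \eqref{eq:parth} and \eqref{eq:partpsi}, and using $3K+b_a+3s\le\kappa_ab_a(22+18u)$, we obtain \eqref{eq:claim}.

\paragraph{Combining the two terms.} By \eqref{eq:claim}, inequality \eqref{eq:average} applies to
\[
\xi_a=\ind_{\mathcal G}\Big(\frac{D_a(w_n;P)-48D_a(w_n;P_n)}{22\kappa_ab_a}-1\Big)_+ .
\]
For $a\in A$ we have $\kappa_a/n=\eps_a^2/p$, so $\kappa_ab_a=64L^2\eps\eps_a/(\lambda p)$. Thus, with probability at least $1-\delta$, the event $\mathcal G$ holds and
\[
\int_A\big(D_a(w_n;P)-48D_a(w_n;P_n)\big)\mu(da)\le\frac{1408L^2\eps^2}{\lambda p}\int(1+\xi_a)\,\nu(da)\le\frac{9856L^2\eps^2}\lambda .
\]
We insert this in \eqref{eq:population}. Using $U\ge0$, $\mu(A^c)\le2\eps$ and \eqref{eq:good}, we get on the same event
\[
R(w_n)-R(w^*)\le(48\cdot450+9856+240)\frac{L^2\eps^2}\lambda .
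\]
This proves the theorem for finitely supported $P$. Denote the right-hand side by $B$, and note that it does not depend on $P$.

\paragraph{General distributions.} Extend the sample to an infinite i.i.d.\ sequence, let $P_N$ be the empirical measure of its first $N\ge n$ terms, and put
\[
Z_N=R_{P_N}(w_n)-R_{P_N}(w^*),
\]
where $w_n$ is still computed from $X_1,\dots,X_n$. Draw $n$ indices from $\{1,\dots,N\}$ uniformly with replacement, and let $\widetilde w$ be the ERM on the corresponding points. Applying the bound just proved to $P_N$, we see that $R_{P_N}(\widetilde w)-R_{P_N}(w^*)\le B$ with probability at least $1-\delta$. The indices are distinct with probability at least $1-n^2/N$, and conditionally on this event the difference has the law of $Z_N$. Hence $\Pr(Z_N>B)\le\delta+n^2/N$.

The losses are integrable, since $\E Z\le\rho(Z)$. Conditionally on $X_1,\dots,X_n$, for $w\in\{w_n,w^*\}$, the law of $\ell(\cdot,w)$ under $P_N$ therefore converges almost surely to its law under $P$ in the Wasserstein distance of order one. Each $\rho_a$ is $\kappa_a$-Lipschitz in this distance, and $|R_{a,P_N}(w_n)-R_{a,P_N}(w^*)|\le L\|w_n-w^*\|$. By dominated convergence in $a$, we have $Z_N\to R(w_n)-R(w^*)$ almost surely. Fatou's lemma gives $\Pr(R(w_n)-R(w^*)>B)\le\delta$. \qed

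\subsection{Proof of Theorem \ref{th:lower}}
We use the two point method. Choose $v$ as in the definition of $\omega_n(\delta)$ with $\omega:=\int\sigma v\ge\omega_n(\delta)/2$, and note that $0<\omega\le1$. Split $(0,1]$ into consecutive intervals $C_1,\dots,C_N$ of equal length. Let $v_j$ be the average of $v$ over $C_j$, and let $\sigma_N$ be obtained by averaging $\sigma$ over each interval. Take $N$ so large that $\int|\sigma-\sigma_N|\le\omega/10$.

Let $\X=\{1,\dots,N\}\times\{-1,1\}$, $\W=[-L/(2\lambda),L/(2\lambda)]$ and
\[
\ell((j,y),w)=\frac\lambda2w^2-\frac L2yw+(N+1-j)\frac{L^2}\lambda .
\]
This loss is non-negative, $\lambda$-strongly convex and $L$-Lipschitz. Under $P_\pm$, the index $j$ is uniform and the sign $y$ has conditional mean $\pm v_j/4$. Let $R_\pm$ be the corresponding risks.

Since $|Lyw/2|\le L^2/(4\lambda)$, the losses are ordered first by $j$, for every $w$. Hence, for almost all $u\in C_j$, the quantile of the loss at level $1-u$ equals $\ell((j,\zeta(u)),w)$. Here $\zeta$ takes values in $\{-1,1\}$, may depend on $w$, and has average $\pm v_j/4$ over $C_j$. It follows that
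\[
R_\pm(w)-R_\pm(0)=\frac\lambda2w^2-\frac L2w\int\sigma\zeta .
\]
We have $\int\sigma_N\zeta=\pm\frac14\int\sigma_Nv$, and so $\pm\int\sigma\zeta\ge\omega/4-\frac54\int|\sigma-\sigma_N|\ge\omega/8$. Thus $R_+(w)\ge R_+(0)$ for all $w\le0$, whereas
\[
R_+\Big(\frac{L\omega}{16\lambda}\Big)\le R_+(0)-\frac{L^2\omega^2}{512\lambda}.
\]
Every $w\le0$ therefore has excess risk at least $L^2\omega^2/(512\lambda)$ under $P_+$. In the same way, so does every $w\ge0$ under $P_-$.

Using $m\log\frac{1+m}{1-m}\le\frac{2m^2}{1-m}$ with $m=v_j/4$, we get
\[
\operatorname{KL}(P_+,P_-)\le\frac1{6N}\sum_jv_j^2\le\frac16\int v^2\le\frac p{6n}.
\]
The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy} states that the two error probabilities of any test sum to at least $\frac12e^{-\operatorname{KL}}$. Hence $P_+^n(\widehat w\le0)+P_-^n(\widehat w>0)\ge\frac12e^{-p/6}$. One of the two terms is at least $\frac14(\delta/e)^{1/6}$, which exceeds $\delta$ for $\delta\le1/8$. \qed

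\subsection{Proof of Proposition \ref{prop:approx}}
Strong convexity of $R_n$ gives $\frac\lambda2\|w-w_n\|^2\le R_n(w)-R_n(w_n)$. Since $R$ is $L$-Lipschitz, the first claim follows from Theorem \ref{th:main}.

For the second claim, consider the loss $\ell(x,w)+\frac\lambda2\|w-w_0\|^2$. It is $\lambda$-strongly convex, and it is $2L$-Lipschitz because $\lambda\Delta=L\eps_n(\delta)\le L$. Its risk is $R(w)+\frac\lambda2\|w-w_0\|^2$, and its ERM is $\widehat w$. By Theorem \ref{th:main}, with probability at least $1-\delta$,
\[
R(\widehat w)-\inf\nolimits_{w\in\W}R(w)\lesssim\frac{L^2}\lambda\eps_n(\delta)^2+\lambda\Delta^2=2L\Delta\,\eps_n(\delta).
\]
\qed

\subsection{Proof of Proposition \ref{prop:semidev}}
Let $\X=\{-1,0,1\}$ and
\[
\ell(x,w)=2+\frac{w^2}{16}-\frac w2+x+w\ind\{x=0\}.
\]
For $|\eta|\le1/2$, let $P_\eta$ give mass $1/2$ to $0$ and mass $(1\pm\eta)/4$ to $\pm1$. The variable $Z=X+w\ind\{X=0\}$ has mean $(w+\eta)/2\in[-1/2,1/2]$, and
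\[
\E(Z-\E Z)_+=\frac{1+\eta}4\Big(1-\frac{w+\eta}2\Big)+\frac{(w-\eta)_+}4 .
\]
Collecting the terms that depend on $w$, we find
\[
R(w)-R(\eta)=\frac{(w-\eta)^2}{16}+\frac{|w-\eta|}8 .
\]
Take $\eta=1/(2\sqrt n)$. Then $\operatorname{KL}(P_\eta,P_{-\eta})=\frac\eta2\log\frac{1+\eta}{1-\eta}\le\frac1{2n}$. By Pinsker's inequality, the total variation distance between $P_\eta^n$ and $P_{-\eta}^n$ is at most $1/2$. So either $P_\eta^n(\widehat w\le0)\ge1/4$ or $P_{-\eta}^n(\widehat w>0)\ge1/4$. On the corresponding event the excess risk is at least $\eta/8$. \qed

\end{document}
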